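# Repeated marginalization with applications to polynomial time sampling of short diffusion bridges in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for conditional path sampling deteriorate quickly as the dimension of the state grows. This paper considers a stochastic differential equation in $\mathbb R^d$ with additive noise and an arbitrary $\Lambda$-Lipschitz drift. It is shown that bridges of the $N$ step Euler scheme over a time $T$ can be sampled to accuracy $\varepsilon$ in polynomial time whenever $\Lambda T\le c/\sqrt{\log(Nd/\varepsilon)}$. The error is measured in total variation and averaged over end points produced by the model. Corresponding results are proved for the transition density, for the diffusion itself, and for smoothing with linear Gaussian observations. The proof removes auxiliary variables one level at a time, using a new criterion under which marginalization preserves rapid equilibration. If local pseudorandom generators of linear stretch exist, the problem is intractable once $\Lambda T$ is a large constant, already for $N=2$.

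## 1. Introduction

Simulating a diffusion forward in time is easy in any dimension. Simulating it between two observed states is much harder, and is needed for likelihood inference from discrete data. Consider the Euler scheme

$$
x(j+1)=x(j)+\triangle f_j(x(j))+\sqrt\triangle\,W_{j+1},\qquad x(0)=z^-,\qquad \triangle=T/N, \tag{1}
$$

where the $W_j$ are independent standard Gaussian vectors in $\mathbb R^d$ and each $f_j$ is $\Lambda$-Lipschitz. Write $\pi$ for the density of the path. One would like to evaluate the marginal density

$$
\overline\pi(y)=\int\pi\big(x(1),\dots,x(N-1),y\big)\,dx(1)\cdots dx(N-1)
$$

and to sample the bridge $\pi_y=\pi(\,\cdot\,,y)/\overline\pi(y)$.

In [17], Weare attacks the sampling problem with a hierarchy of Markov chains, each targeting an approximate marginal of the one before. The premise is that marginals equilibrate faster than the full system. He proves that the method preserves its target and demonstrates it on scalar equations. No convergence rate is given. This leaves open whether a hierarchy of marginals can establish fast equilibration for a large system about which little is known.

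Several other approaches are available. Delyon and Hu [7] and Schauer, van der Meulen and van Zanten [15] correct a guided process by a Girsanov weight. Beskos, Papaspiliopoulos, Roberts and Fearnhead [3] use rejection for gradient drifts. Blanchet, Jin and Liu [4] have recently given an exact sampler for multivariate bridges, built on a graph of spatial cells. Stuart, Voss and Wiberg [16] run Langevin dynamics on path space, and Hairer, Stuart and Vollmer [10] prove mesh independent spectral gaps for a related chain.

The obstacle common to these analyses is the dimension $d$. The cost of reweighting is exponential in the relative entropy between target and proposal (see [1]). For a Brownian bridge proposal this entropy can be of order $d(\Lambda T)^2$, which limits such arguments to $\Lambda T$ of about $d^{-1/2}$. The gap in [10] depends on global bounds for the log density, which also grow with $d$. Localization, as in Rebeschini and van Handel [13], requires local interactions. To my knowledge no polynomial bound was known for general Lipschitz drifts on intervals that shrink only logarithmically with $d$.

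Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

**Theorem 1.** *Let $N\ge2$ and $0<\varepsilon\le1/2$, and suppose that*

$$
\Lambda T\le \frac{c}{\sqrt{\log(Nd/\varepsilon)}} .
$$

*There is an algorithm which, given $y$, makes at most $Cd^3N^6\log^5(Nd/\varepsilon)$ evaluations of the drift and returns a path whose law $\widehat\pi_y$ satisfies*

$$
\int\|\widehat\pi_y-\pi_y\|_{TV}\,\overline\pi(y)\,dy\le\varepsilon .
$$

*At a cost polynomial in $N$, $d$ and $1/\varepsilon$, one can also estimate $\overline\pi(y)$ to relative error $\varepsilon$, with probability at least $1-\varepsilon$ over $y\sim\overline\pi$ and the algorithm.*

No convexity, differentiability, sparsity or gradient structure is assumed.

The proof establishes a weak Poincaré inequality in the sense of Röckner and Wang [14]. Bauerschmidt and Bodineau [2] and Chen and Eldan [5] derive functional inequalities from bounds on conditional covariances along a renormalization flow. Huang, Mohanty, Rajaraman and Wu [11] show that bounds at typical points give a weak inequality, and hence a guarantee for annealing; see also [6]. Their criterion needs the covariance bound at every scale, including the coarsest, and for spin glasses they obtain it by a model specific calculation.

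The main new tool here, Proposition 1, needs the bound only at the next finer scale. It can therefore be iterated, with the covariance bound renewed at each scale by an argument of Eldan [8].

The method is developed in the next section. Section 3 applies it to bridge sampling and smoothing, and shows that some restriction on $\Lambda T$ is needed.

## 2. Repeated marginalization

The variance of a vector is the trace of its covariance. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The integral of $h$ against $\mu$ is written $\mu(h)$. All functions are assumed measurable.

Suppose that a random vector $X$ is observed through data $D_0,\dots,D_M$, $M\ge1$, where $D_0$ is constant and $D_i$ is a function of $D_{i+1}$. Let $\mu_i$ be the law of $X$ given $D_i$. Introduce the auxiliary variable

$$
U=a(X)+\xi ,
$$

where $\xi$ is standard Gaussian and independent of $(X,D_M)$.

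Given $D_i$, the negative log density of $U$ has Hessian $I-\operatorname{Cov}(a(X)\mid U,D_i)$. Convexity of this renormalized Hamiltonian at typical points does not by itself give rapid equilibration, since there might be many distant wells. The next proposition shows that such wells cannot form if the convexity persists while the data arrive gradually.

**Proposition 1.** *Let $1/2\le\rho\le1-1/C_0$ and $0<\eta\le1/2$. Assume that*

1. *$\operatorname{Var}h(a(X))\le C_0\,\mathbf E|\nabla h(a(X))|^2$ for all smooth, bounded, Lipschitz $h$;*
2. *$\mathbf E\big(\|\operatorname{Cov}(a(X)\mid U,D_i)\|-\rho\big)_+\le\eta$ for all $i$;*
3. *the densities $R_i=d\mu_{i+1}/d\mu_i$ exist and satisfy*

$$
\mathbf E\,\mu_{i+1}(R_i>2)\le\eta,\qquad \mathbf E\,\mu_i(R_i<1/2)\le\eta. \tag{2}
$$

*Then every function $\varphi(X,D_M)$ with values in $[0,1]$ satisfies*

$$
\mathbf E\operatorname{Var}(\varphi\mid D_M)\le\frac1{1-\rho}\,\mathbf E\operatorname{Var}(\varphi\mid U,D_M)+C'M\eta^{1/5},
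$$

*where $C'$ depends only on $C_0$.*

*Proof.* **Step 1: relaxation at a fixed stage.** Let $D=(D_i,\omega)$, where the seed $\omega$ is independent of everything else. For a function $\varphi(X,D)$ with values in a Euclidean unit ball, put

$$
\psi=\mathbf E[\varphi\mid U,D],\qquad P\varphi=\mathbf E[\psi\mid X,D],\qquad \mathcal E_i(\varphi)=\mathbf E\operatorname{Var}(\varphi\mid U,D).
$$

Thus $P$ is the two block Gibbs sampler, a positive self-adjoint contraction on $L^2$ (see [12]). The numbers $q_l=\langle\varphi,P^l(1-P)\varphi\rangle$ are nonnegative and decreasing, with

$$
q_0=\mathcal E_i(\varphi),\qquad q_1=\mathbf E\operatorname{Var}(\psi\mid X,D).
$$

Since $\nabla_u\psi=\operatorname{Cov}(\varphi,a(X)\mid U,D)$, the Gaussian Poincaré inequality and assumption 2 give

$$
q_1\le\mathbf E\big[\|\operatorname{Cov}(a(X)\mid U,D)\|\operatorname{Var}(\varphi\mid U,D)\big]\le\rho q_0+\eta .
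$$

The same bound for $P^l\varphi$ reads $q_{2l+1}\le\rho q_{2l}+\eta$. By the Cauchy–Schwarz inequality,

$$
q_{2l}^2\le q_{2l-1}q_{2l+1}\le q_{2l-1}(\rho q_{2l}+\eta).
$$

If $q_{2l}>\rho q_{2l-1}$, division by $q_{2l}$ gives $q_{2l}\le\rho q_{2l-1}+\eta/\rho$. Hence $q_{l+1}\le\rho q_l+2\eta$ for every $l$, and $q_l\le\rho^lq_0+2C_0\eta$.

Set $J=\lceil C_0\log(1/\eta)\rceil$. Using $(1-t^J)^2\le J(1-t)$ on $[0,1]$ for the second inequality, one obtains

$$
\mathcal E_i(P^J\varphi)=q_{2J}\le3C_0\eta,\qquad \mathbf E|\varphi-P^J\varphi|^2\le J\,\mathcal E_i(\varphi), \tag{3}
$$

and

$$
\mathbf E\operatorname{Var}(\varphi\mid D)-\mathbf E\operatorname{Var}(P^J\varphi\mid D)=\sum_{l<2J}q_l\le\frac{\mathcal E_i(\varphi)}{1-\rho}+4JC_0\eta. \tag{4}
$$

It remains to show that a function as nearly invariant as $P^J\varphi$ is nearly constant.

**Step 2: labelings.** A *labeling at stage $i$* is a function $\lambda(x,D_i,\omega)$ with finitely many values. Let $X'$ be a conditionally independent copy of $X$ given $D$, and let $X^+$ be one given $(U,D)$. Define

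$$
\operatorname{sep}_i(\lambda)=\mathbf P[\lambda(X)\ne\lambda(X')],\qquad \operatorname{cut}_i(\lambda)=\mathbf P[\lambda(X)\ne\lambda(X^+)].
$$

If $e_\lambda$ is the unit coordinate vector indexed by the label, these equal $\mathbf E\operatorname{Var}(e_\lambda\mid D)$ and $\mathcal E_i(e_\lambda)$. Put

$$
\tau=8\sqrt{6C_0\eta},\qquad s_i=\sup\{\operatorname{sep}_i(\lambda):\operatorname{cut}_i(\lambda)\le\tau\}.
$$

Every labeling satisfies

$$
\operatorname{sep}_i(\lambda)\le s_i+32J\operatorname{cut}_i(\lambda). \tag{5}
$$

To see this, let $\chi=P^Je_\lambda$, which is a probability vector, and add to the seed a variable $\theta$ uniform on $[1/2,3/4]$. Let $\lambda^*$ be the index of the coordinate of $\chi$ that exceeds $\theta$, or a new symbol if there is none.

The labels $\lambda^*(x)$ and $\lambda^*(x')$ differ only if $\theta$ lies between the two values of a coordinate that exceeds $1/2$ at $x$ or at $x'$. There are at most two such coordinates. By (3),

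$$
\operatorname{cut}_i(\lambda^*)\le8\,\mathbf E|\chi(X)-\chi(X^+)|\le8\sqrt{2\mathcal E_i(\chi)}\le\tau .
$$

Also $\lambda^*\ne\lambda$ forces $|\chi-e_\lambda|\ge1/4$. By (3) this has probability at most $16J\operatorname{cut}_i(\lambda)$ at each of $X$ and $X'$, which proves (5).

**Step 3: comparison of consecutive stages.** Let $\lambda$ be a labeling at stage $i+1$ with $\operatorname{cut}_{i+1}(\lambda)\le\tau$. Using a fresh seed, draw $Q$ independent copies of $(D_{i+1},\omega)$ from its law given $D_i$. Substituting them into $\lambda$ gives labelings $\lambda^1,\dots,\lambda^Q$ at stage $i$. Let $\widetilde\lambda=(\lambda^1,\dots,\lambda^Q)$.

Put $\psi=\mathbf E[e_\lambda\mid U,D_{i+1},\omega]$. Conditional expectation minimizes mean square error, and $|e_\lambda-\psi|^2\le2$. So (2) gives

$$
\operatorname{cut}_i(\lambda^1)\le\mathbf E\int|e_\lambda(x)-\psi(a(x)+\xi)|^2\mu_i(dx)\le2\tau+2\eta .
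$$

Consequently $\operatorname{cut}_i(\widetilde\lambda)\le2Q(\tau+\eta)$.

Now draw two points independently from $\mu_{i+1}$. If $A_1,A_2,\dots$ are the level sets of $\widetilde\lambda$, the probability that $\widetilde\lambda$ separates the points is

$$
1-\mathbf E\sum_m\mu_{i+1}(A_m)^2\le1-\mathbf E\sum_m\mu_i(A_m)^2=\operatorname{sep}_i(\widetilde\lambda).
$$

This is Jensen's inequality, since $\mu_i$ is the mean of $\mu_{i+1}$ given $D_i$ and the fresh seed.

For fixed $x,x'$ let $p(x,x')=\mathbf P[\lambda(x)\ne\lambda(x')\mid D_i]$. By (2), the probability that $\lambda$ separates the two points while $\widetilde\lambda$ does not is at most

$$
4\,\mathbf E\iint p(1-p)^Q\,d\mu_i\,d\mu_i+2\eta\le4/Q+2\eta .
$$

Combining these bounds with (5) and taking $Q=\lceil\eta^{-1/4}\rceil$ yields

$$
s_{i+1}\le s_i+64JQ(\tau+\eta)+4/Q+2\eta\le s_i+C'\eta^{1/5}. \tag{6}
$$

The coefficient of $s_i$ is exactly one, so the errors only add.

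**Step 4: conclusion.** At stage $0$, $P\varphi=h(a(X))$ with $h(v)=\mathbf E_\xi\psi(v+\xi)$. Bessel's inequality gives $|\nabla h(v)|^2\le\operatorname{Var}_\xi\psi(v+\xi)$. By assumption 1,

$$
\mathbf E\operatorname{Var}(\varphi\mid D)=q_0+q_1+\mathbf E\operatorname{Var}(P\varphi\mid D)\le(2+C_0)q_0 .
$$

Hence $s_0\le(2+C_0)\tau$, and (6) gives $s_M\le C'M\eta^{1/5}$.

Finally let $\varphi$ be as in the statement and $\chi=P^J\varphi$. With $\theta$ uniform on $[0,1]$, the labeling $1_{\{\chi>\theta\}}$ has cut at most $\tau$, by (3). Its separation is

$$
\mathbf E|\chi(X)-\chi(X')|\ge2\,\mathbf E\operatorname{Var}(\chi\mid D_M).
$$

The result now follows from (4). ∎

### 2.1. Control of likelihood ratios

Condition (2) will be checked for observations of the form

$$
dS_r=g_r(X,S)\,dr+dB_r,\qquad S_0=0, \tag{7}
$$

where $B$ is an independent Brownian motion. Time is divided into finitely many intervals. On each of them $g_r$ is constant in $r$ and depends on $S$ only through its values up to the start of that interval. The observation is called *$L$-Lipschitz* if every $g_r(\cdot,S)$ is $L$-Lipschitz. No regularity in $S$ is required.

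**Proposition 2.** *Suppose that $\mathbf E\,e^{|X|^2/m}\le2$. Let $\mu$ be the law of $X$ given earlier data $D$, on which $g$ may also depend. Let $\mu'$ be its law after a further $L$-Lipschitz observation of duration $h$. If $p\ge1$ and $4mhL^2p^2\le1$, then the pair $\mu,\mu'$ satisfies (2) with $\eta=2^{1-p}$.*

*Proof.* The density is $R=\ell/\mu(\ell)$, where the likelihood $\ell$ satisfies

$$
\log\frac{\ell(x')}{\ell(x)}=\int(g_r(x')-g_r(x))\cdot dB_r+\frac12\int\big(|g_r(x)-g_r(X)|^2-|g_r(x')-g_r(X)|^2\big)dr .
$$

The exponential martingale bound gives

$$
\mathbf E\big[(\ell(x')/\ell(x))^p\mid X,D\big]\le\exp\big(p^2hL^2(2|x|^2+|x'|^2+|X|^2)\big).
$$

Draw $X_1,X_2$ independently from $\mu$. Each has the same unconditional law as $X$. By convexity, the right side therefore has mean at most $2$ when $(x,x')$ is $(X_1,X)$ or $(X_1,X_2)$. Jensen's inequality now gives $\mathbf E R(X)^p\le2$ and $\mathbf E R(X_1)^{-p}\le2$, and Markov's inequality gives (2). ∎

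For a standard Gaussian vector in $\mathbb R^n$ one may take $m=4n$.

### 2.2. Induction over scales

In this subsection a standard Gaussian vector $Z\in\mathbb R^n$ is observed through (7) for $0\le r\le1$. Say that $\mathcal W(L,A,\zeta)$ *holds* if

$$
\mathbf E\operatorname{Var}(\varphi\mid S)\le A\,\mathbf E|\nabla_z\varphi|^2+\zeta
$$

for every $L$-Lipschitz observation and every $\varphi(z,S)$ that takes values in $[0,1]$ and is $1$-Lipschitz in $z$. Observations stopped at a time $r<1$ are included, by setting $g=0$ afterwards.

The next proposition shows that this crude inequality implies a sharp covariance bound. The control of third moments by a Poincaré inequality in part (b) follows Eldan [8].

**Proposition 3.** *Suppose that $\mathcal W(L,8,\zeta)$ holds with $0<\zeta\le1/2$, and let $S$ be an $L$-Lipschitz observation.*

*(a) If the vector $F(z,S)$ is $1$-Lipschitz in $z$, then $\mathbf E\big(\|\operatorname{Cov}(F\mid S)\|-8\big)_+\le Cn^2\zeta^{1/4}$.*

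*(b) If $0<L\le\delta\le1$, then*

$$
\mathbf E\big(\|\operatorname{Cov}(Z\mid S)\|-1-\delta\big)_+\le Cn^2\zeta^{1/16}+Cn\,e^{-c\delta^2/L^2}.
$$

*Proof.* Let $\mu$ be the law of $Z$ given $S$, and let a bar denote centering under $\mu$. Consider the functions $\varphi=u\cdot\bar F$ with $|u|\le1$ and $\varphi=\bar F^{\mathsf T}G\bar F$ with $\|G\|_F\le1$. Let $\Theta\ge0$ be the maximum over this family of

$$
\operatorname{Var}_\mu\varphi-8\,\mu(|\nabla\varphi|^2),
$$

and let $\varphi$ be a measurable choice of maximizer. Both $|\varphi|$ and $|\nabla\varphi|$ are at most $C(1+|z|+\mu(|z|))^2$. At $z=Z$ this bound has fourth moment at most $Cn^4$.

Take $b^2=4n\log(2/\zeta)$. Each of $|Z|$ and $\mu(|z|)$ exceeds $b$ with probability at most $\zeta$, the latter by Jensen's inequality. Let $\varphi_b$ be $\varphi$ composed with the projection onto the ball of radius $b$ when $\mu(|z|)\le b$, and zero otherwise. Its size and Lipschitz constant are at most $Cb^2$. After shifting and rescaling, the hypothesis gives

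$$
\mathbf E\operatorname{Var}(\varphi_b\mid S)\le8\,\mathbf E|\nabla\varphi_b|^2+Cb^4\zeta .
$$

The functions $\varphi_b$ and $\varphi$, and their gradients, agree at $Z$ outside an event of probability $2\zeta$. By Hölder's inequality, replacing one by the other changes each side by at most $Cn^2\zeta^{1/4}$. Hence

$$
\mathbf E\,\Theta\le Cn^2\zeta^{1/4}. \tag{8}
$$

The linear functions in the family give (a).

For (b), let $\mu_r$ be the conditional law at time $r$ and $\Sigma_r$ its covariance. The filtering equation is $d\mu_r(h)=\operatorname{Cov}_{\mu_r}(h,g_r)\cdot d\beta_r$, where the innovation $\beta$ is a Brownian motion. By Itô's formula,

$$
d\Sigma_r=\sum_jT_j\,d\beta^j_r-\operatorname{Cov}_{\mu_r}(z,g_r)\operatorname{Cov}_{\mu_r}(g_r,z)\,dr,\qquad T_j=\mu_r(\bar z\bar z^{\mathsf T}\bar g^j_r).
$$

Thus $\Sigma_1\preceq I+\mathcal N$ with $\mathcal N=\int_0^1\sum_jT_j\,d\beta^j_r$.

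Apply (8) at time $r$ to $F=(z,g_r/L)/\sqrt2$. If $\Theta\le1$, then $\operatorname{Cov}_{\mu_r}F\preceq9I$. The quadratic functions of the family then have $\mu_r(|\nabla\varphi|^2)\le36$, and so have variance at most $289$. For a unit vector $v$ this gives

$$
v^{\mathsf T}\sum_jT_j^2v=\sup_{\|G\|_F\le1}\operatorname{Cov}_{\mu_r}\big(v\cdot z,\ \bar z^{\mathsf T}G\bar g_r\big)^2\le C_1L^2
$$

with $C_1$ universal. Call $r$ *bad* if $\|\sum_jT_j^2\|>C_1L^2$. Each $r$ is bad with probability at most $Cn^2\zeta^{1/4}$.

Write $\mathcal N=\mathcal N'+\mathcal N''$, where $\mathcal N''$ is the integral over the bad times. Always $\sum_j\|T_j\|_F^2\le C\mu_r(|z|^6)$. The Itô isometry and the Cauchy–Schwarz inequality therefore give $\mathbf E\|\mathcal N''\|_F^2\le Cn^4\zeta^{1/8}$.

For symmetric matrices, the second derivative of $\operatorname{tr}e^{A}$ in the direction $T$ is at most $\operatorname{tr}(e^AT^2)$. This follows from $(e^a-e^b)/(a-b)\le(e^a+e^b)/2$. Itô's formula then gives

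$$
\mathbf E\operatorname{tr}e^{\theta\mathcal N'}\le n\,e^{\theta^2C_1L^2/2}.
$$

Apply $(t-\delta)_+\le\theta^{-1}e^{\theta(t-\delta)}$ to the largest eigenvalue of $\mathcal N'$, with $\theta=\delta/(C_1L^2)$, and add the bound for $\mathcal N''$. This proves (b). ∎

Propositions 1 and 3 can now be applied alternately.

**Proposition 4.** *If $k\ge C\log(2n)$ and $L^2k\le c$, then $\mathcal W(L,8,e^{-k})$ holds.*

*Proof.* Assume $L>0$. Let $\Gamma=10^5$ and define

$$
L_l=L\Gamma^{-l/2},\qquad \delta_l=\frac{2^{-l}}{2\Gamma},\qquad \zeta_l=e^{-200^lk},\qquad A_l=4\prod_{j>l}\frac1{1-(\Gamma-1)\delta_j}.
$$

Then $4\le A_l\le8$. It will be shown by downward induction that $\mathcal W(L_l,A_l,\zeta_l)$ holds for all $l\ge0$.

For large $l$, apply Proposition 2 to the whole observation with $p=1/(4L_l\sqrt n)$. Write $\gamma$ for the standard Gaussian measure, $\mu$ for the conditional law, and $\eta=2^{1-p}$. Then

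$$
\mathbf E\operatorname{Var}_\mu\varphi\le2\,\mathbf E\operatorname{Var}_\gamma\varphi+\eta\le2\,\mathbf E\gamma(|\nabla\varphi|^2)+\eta\le4\,\mathbf E\mu(|\nabla\varphi|^2)+3\eta .
$$

Since $\sqrt\Gamma>200$, one has $3\eta\le\zeta_l$ for all large $l$. This starts the induction.

Assume the claim for $l+1$, and let $S$ be an $L_l$-Lipschitz observation. Put $a(z)=\sqrt{\Gamma-1}\,z$ and $U=a(Z)+\xi$. Given $U$,

$$
Z=\mathbf E[Z\mid U]+Z'/\sqrt\Gamma
$$

with $Z'$ standard Gaussian, and $S$ is an $L_{l+1}$-Lipschitz observation of $Z'$. By the induction hypothesis,

$$
\mathbf E\operatorname{Var}(\varphi\mid U,S)\le\frac{A_{l+1}}\Gamma\,\mathbf E|\nabla\varphi|^2+\zeta_{l+1}. \tag{9}
$$

Let $\rho=(1-1/\Gamma)(1+\delta_{l+1})$ and $\eta=\zeta_l^{10}$. Note that

$$
\zeta_{l+1}^{1/16}=\zeta_l^{12.5},\qquad \frac{\delta_{l+1}^2}{L_{l+1}^2}\ge\frac{200^l}{4\Gamma^2L^2}.
$$

If $L^2k$ is small and $k/\log(2n)$ is large, Proposition 3(b) gives, for every $r$,

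$$
\mathbf E\big(\|\operatorname{Cov}(a(Z)\mid U,S_{[0,r]})\|-\rho\big)_+\le Cn^2\zeta_l^{12.5}\le\eta .
$$

Take $D_i=S_{[0,i/M]}$ with $M=\lceil16n\log_2^2(2/\eta)\rceil$. Then (2) holds by Proposition 2, and Proposition 1 applies with $C_0=2\Gamma$. Since $\Gamma(1-\rho)=1-(\Gamma-1)\delta_{l+1}$, its conclusion and (9) give

$$
\mathbf E\operatorname{Var}(\varphi\mid S)\le A_l\,\mathbf E|\nabla\varphi|^2+2\Gamma\zeta_{l+1}+CM\zeta_l^2 .
$$

The last two terms sum to at most $\zeta_l$ when $k\ge C\log(2n)$. None of these requirements on the constants depends on $l$. ∎

### 2.3. Accurate observations

Proposition 4 concerns weak observations, whereas the end point of a bridge is observed exactly. One further marginalization removes this restriction.

Let $X=(X_1,\dots,X_N)\in\mathbb R^n$, $n=Nd$, and let

$$
X_j=W_j+K_j(X_1,\dots,X_{j-1}),\qquad Y=HX+\Xi . \tag{10}
$$

Here $W$ and $\Xi$ are independent standard Gaussian vectors, $K_j(0)=0$, and each $K_j$ is $(L/\sqrt N)$-Lipschitz. The matrix $H$ is arbitrary. By projecting $Y$ onto the range of $H$, one may assume that $H$ has at most $n$ rows. Put

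$$
\nu=n(1+\|H\|^2).
$$

The map $K=(K_j)$ is $L$-Lipschitz. So for $L\le1/2$, $X$ is a $2$-Lipschitz function of $W$ with $|X|\le2|W|$, and Proposition 2 applies with $m=16n$.

**Theorem 2.** *If $k\ge C\log(2\nu)$ and $L^2k\le c$, then*

$$
\mathbf E\operatorname{Var}(\varphi\mid Y)\le16\,\mathbf E\big[\nabla\varphi^{\mathsf T}(I+H^{\mathsf T}H)^{-1}\nabla\varphi\big]+e^{-k}
$$

*for every $\varphi(x,Y)$ that takes values in $[0,1]$ and is $1$-Lipschitz in $x$.*

Apart from the factor $16$ and the remainder, this is the Poincaré inequality of the Gaussian problem $K=0$.

*Proof.* Realize $Y$ as the final value of $Y_r=rHX+B'_r$, $0\le r\le1$, where $B'$ is an independent Brownian motion. The final value is a sufficient statistic for this path.

Let $\sigma=1/8$ and $\alpha=\sqrt{1-\sigma^2}$. Split the noise as $W=\alpha V+\sigma B$, with $V$ and $B$ independent standard Gaussian vectors, and define

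$$
\widehat U=\sigma^{-1}K(X)+B,\qquad\text{so that}\qquad X=\alpha V+\sigma\widehat U. \tag{11}
$$

The variable $\widehat U$ has two descriptions.

First, $\xi=\alpha B-\sigma V$ is standard Gaussian and independent of $(W,B')$, and $B=\sigma W+\alpha\xi$. Therefore

$$
U:=\widehat U/\alpha=a(X)+\xi,\qquad a(x)=\frac\sigma\alpha x+\frac\alpha\sigma K(x).
$$

For $L\le1/64$ the map $\alpha a$ is $\frac14$-Lipschitz. In particular $a(X)$ is a $1$-Lipschitz function of $W$, which gives assumption 1 of Proposition 1.

Second, by (11),

$$
\widehat U_j=\sigma^{-1}K_j(\alpha V+\sigma\widehat U)+B_j ,
$$

where $K_j$ involves only the blocks before $j$. Take $g_r=\sqrt N\sigma^{-1}K_j$ on the $j$th of $N$ equal intervals in (7). The increments of $S$ over these intervals are sufficient, and multiplied by $\sqrt N$ they are the $\widehat U_j$. Thus $\widehat U$ amounts to an $8L$-Lipschitz observation of $V$.

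Fix $r$. Once $\widehat U$ is known, (11) shows that $Y_{[0,r]}$ carries the same information as the process $Y^0_t=t\alpha HV+B'_t$, $t\le r$. This is a linear observation of the Gaussian vector $V$, and $(V,Y^0)$ is independent of $B$. Given $Y^0_{[0,r]}$, one can write

$$
V=\mathbf E[V\mid Y^0_{[0,r]}]+(I+r\alpha^2H^{\mathsf T}H)^{-1/2}Z
$$

with $Z$ standard Gaussian. Then $\widehat U$ is an $8L$-Lipschitz observation of $Z$.

By Proposition 4, $\mathcal W(8L,8,e^{-50k})$ holds. For fixed $\widehat U$ the vector $4a(X)$ is $1$-Lipschitz in $Z$, so Proposition 3(a) gives

$$
\mathbf E\big(\|\operatorname{Cov}(a(X)\mid U,Y_{[0,r]})\|-\tfrac12\big)_+\le Cn^2e^{-12.5k}\le\eta:=e^{-10k}.
$$

Moreover $\alpha^2(I+\alpha^2H^{\mathsf T}H)^{-1}\preceq(I+H^{\mathsf T}H)^{-1}$. Hence $\mathcal W$, applied at $r=1$, gives

$$
\mathbf E\operatorname{Var}(\varphi\mid U,Y_{[0,1]})\le8\,\mathbf E\big[\nabla\varphi^{\mathsf T}(I+H^{\mathsf T}H)^{-1}\nabla\varphi\big]+e^{-50k}.
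$$

Take $D_i=Y_{[0,i/M]}$ with $M=\lceil64\nu\log_2^2(2/\eta)\rceil$, so that (2) holds by Proposition 2. Proposition 1 with $\rho=1/2$ and $C_0=2$ completes the proof, because $2e^{-50k}+CMe^{-2k}\le e^{-k}$. ∎

### 2.4. The sampling algorithm

The law of $X$ given $Y_r$ is the marginal obtained by integrating out the later part of the data. Since the recursion (10) is triangular, its density is explicit:

$$
\mu_r(x)\propto\exp\Big(-\tfrac12|x-K(x)|^2+Y_r\cdot Hx-\tfrac r2|Hx|^2\Big).
$$

The algorithm passes through these marginals from coarse to fine. Annealing through noisier copies of the data is also used by Xun, Gupta and Price [18]. The passage from a weak Poincaré inequality to an annealing bound follows the pattern of [11].

Given $0<\varepsilon\le1/2$, set

$$
k=C\log\frac{2\nu}\varepsilon,\qquad M=\lceil C\nu k^2\rceil,\qquad s=\frac c{(n+k)(1+\|H\|)},\qquad J=\lceil Ck/s^2\rceil .
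$$

**Algorithm 1.** Given $Y=y$, a sample is generated as follows.

1. Draw a standard Brownian bridge $b$ on $[0,1]$ and set $Y_r=ry+b_r$ for $r=0,1/M,\dots,1$.
2. Draw $x$ by running the recursion in (10) with fresh noise.
3. For $r=1/M,2/M,\dots,1$ in turn, repeat the following move $J$ times. Propose $x'=x+s\xi$ with $\xi$ standard Gaussian, and replace $x$ by $x'$ with probability $\frac12\min\{1,\mu_r(x')/\mu_r(x)\}$.
4. Return $x$.

**Theorem 3.** *Suppose that $L\le c/\sqrt{\log(2\nu/\varepsilon)}$. Algorithm 1 makes at most $Cn^3(1+\|H\|^2)^2k^5$ evaluations of $K$. The total variation distance between the law of its output and the law of $X$ given $Y$ has mean at most $\varepsilon$. Polynomially many runs, in $\nu$ and $1/\varepsilon$, determine the density of $Y$ at the observed value to relative error $\varepsilon$, with probability at least $1-\varepsilon$.*

*Proof.* Step 1 reproduces the law of the process $Y_r$ in the proof of Theorem 2. Fix $r>0$, and let $P$ now denote the kernel of one move. It is positive and reversible for $\mu_r$. For $\varphi$ with values in $[0,1]$, depending on $x$ and the data up to time $r$, put

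$$
\mathcal D(\varphi)=\mathbf E(\varphi(X+s\xi)-\varphi(X))^2,\qquad \varphi_s(x)=\mathbf E_\xi\varphi(x+s\xi).
$$

Then $\mathbf E(\varphi-\varphi_s)^2\le\mathcal D(\varphi)$. By Bessel's inequality, $s\varphi_s$ is $1$-Lipschitz and $s^2\mathbf E|\nabla\varphi_s|^2\le\mathcal D(\varphi)$. Apply Theorem 2 to $s\varphi_s$, with $\sqrt rH$ in place of $H$ and with the earlier data regarded as a function of $Y_r$ and an independent seed. This gives

$$
\mathbf E\operatorname{Var}_{\mu_r}\varphi\le Cs^{-2}\big(\mathcal D(\varphi)+e^{-k}\big).
$$

Next, $\mu_r\propto e^{-|\Psi|^2/2}$, where

$$
\Psi(x)=\big(x-K(x),\ Y_r/\sqrt r-\sqrt rHx\big).
$$

This map is $(2+\|H\|)$-Lipschitz, and $\Psi(X)$ is standard Gaussian. Outside an event of probability $e^{-k}$, both $|\Psi(X)|^2$ and $|\xi|^2$ are at most $C(n+k)$. The choice of $s$ then makes the Metropolis ratio at least $1/2$. Thus $\mathcal D(\varphi)\le8\langle\varphi,(1-P)\varphi\rangle+e^{-k}$.

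Positivity of $P$ now shows that $v_j=\mathbf E\operatorname{Var}_{\mu_r}(P^j\varphi)$ satisfies $v_{j+1}\le(1-cs^2)v_j+Ce^{-k}$. Therefore

$$
v_J\le Cs^{-2}e^{-k}. \tag{12}
$$

Let $\mu=\mu_{r-1/M}$ and $R=d\mu_r/d\mu$. By Proposition 2, (2) holds with $\eta=e^{-k}$. The density $1/R$ of $\mu$ with respect to $\mu_r$ equals $2\varphi$, where $\varphi=(2R)^{-1}1_{\{R\ge1/2\}}$, plus a nonnegative remainder of mean mass at most $e^{-k}$. By reversibility and (12),

$$
\mathbf E\|\mu P^J-\mu_r\|_{TV}\le e^{-k}+Cs^{-1}e^{-k/2}.
$$

Markov kernels contract total variation, so the mean error after any level is at most $\varepsilon'=CMs^{-1}e^{-k/2}$. By increasing the constant in $k$, this can be made smaller than any fixed power of $\varepsilon/(2\nu k)$. The number of moves is $MJ$, which gives the stated cost.

For the last assertion, the density of $Y$ at $y$ is the standard Gaussian density at $y$ multiplied by

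$$
\prod_r\mu_{r-1/M}(\ell_r),\qquad \ell_r(x)=\exp\big((Y_r-Y_{r-1/M})\cdot Hx-|Hx|^2/2M\big).
$$

Keep the outcome of Step 1 fixed. Estimate each factor by averaging $\ell_r$ over $Q=\lceil(16M/\varepsilon^2)^2\rceil$ independent runs stopped at level $r-1/M$. All of these runs can be coupled to exact samples outside an event of probability $MQ\varepsilon'\le\varepsilon/2$.

For exact samples, the ratio of the estimate to the true factor is an average of values of $R$. Splitting $R$ at $2$ and using (2) shows that its mean distance from one is at most $2Q^{-1/2}+2e^{-k}$. The sum of these $M$ distances has mean at most $\varepsilon^2/4$, so it exceeds $\varepsilon/2$ with probability at most $\varepsilon/2$. Otherwise the product has relative error at most $\varepsilon$. ∎

## 3. Conditional path sampling

Let $\bar x$ solve (1) with the noise set to zero, and define $X$ by

$$
x(j)=\bar x(j)+\sqrt\triangle\,(X_1+\dots+X_j). \tag{13}
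$$

Then $X$ satisfies the recursion in (10) with

$$
K_j=\sqrt\triangle\,\big(f_{j-1}(x(j-1))-f_{j-1}(\bar x(j-1))\big).
$$

This function vanishes at $X=0$. Its Lipschitz constant is at most $\Lambda\triangle\sqrt N=\Lambda T/\sqrt N$. Thus one may take $L=\Lambda T$.

### 3.1. Bridge path sampling

*Proof of Theorem 1.* Half of the noise in the last step can serve as observation noise. Write $W_N=(W_N'+\Xi)/\sqrt2$ with $W'_N$ and $\Xi$ independent standard Gaussian vectors. Replace the last block $X_N$ by $X_N'=W_N'+\sqrt2K_N$. By (13),

$$
Y:=\sqrt{2/\triangle}\,\big(x(N)-\bar x(N)\big)=\sqrt2\,(X_1+\dots+X_{N-1})+X_N'+\Xi .
$$

This is (10) with $L=\sqrt2\Lambda T$, $n=Nd$ and $1+\|H\|^2=2N$.

Conditioning on $Y$ is the same as conditioning on $x(N)$, and the first $N-1$ blocks determine the interior of the path. The densities of $Y$ and $x(N)$ differ by a known factor. One evaluation of $K$ costs $N$ evaluations of the drift. Theorem 3 now gives every assertion. ∎

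The discretization can be removed.

**Corollary 1.** *Let $dz=f(z)\,dt+dW$ in $\mathbb R^d$, with $z(0)=z^-$ and $f$ $\Lambda$-Lipschitz. Put $d_*=d+T|f(z^-)|^2$ and let $0<\varepsilon\le1/2$. If $\Lambda T\le c/\sqrt{\log(2d_*/\varepsilon)}$, then the bridge given $z(T)$ can be sampled with mean total variation error at most $\varepsilon$. The transition density at $z(T)$ can be estimated to relative error $\varepsilon$ with probability at least $1-\varepsilon$. Both costs are polynomial in $d_*$ and $1/\varepsilon$.*

The sample consists of values on a mesh, joined by Brownian bridges.

*Proof.* Interpolate (1), with $f_j=f$, by Brownian bridges. The resulting process has drift $f(x(j))$ throughout the $j$th step. Since $\Lambda T\le1$, Gronwall's inequality gives $\mathbf E|f(x(j))|^2\le Cd_*/T$. By Girsanov's theorem, its relative entropy with respect to the law of $z$ is at most

$$
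\tfrac12\Lambda^2T\big(C\triangle^2d_*/T+d\triangle\big)\le Cd_*/N .
$$

For $N=\lceil Cd_*/\varepsilon^4\rceil$, Pinsker's inequality bounds the total variation distance between the two path laws by $\varepsilon^2/32$.

Apply Theorem 1 with accuracy $\varepsilon/4$. Changing the law of the input and the law of the target each cost at most $\varepsilon^2/32$, which proves the first claim. At $z(T)$, the ratio of the Euler density to the true density has mean distance at most $\varepsilon^2/16$ from one. It is therefore within $\varepsilon/4$ of one with probability at least $1-\varepsilon/4$, which proves the second. ∎

When the state is recorded at many times, the Markov property makes the intervening bridges independent. Their errors add, so the length of the record enters the condition on the spacing only inside the logarithm.

### 3.2. Non-linear smoothing

Suppose instead that one observes $y_i=A_ix(j_i)+\Xi_i$ at finitely many mesh points, with independent standard Gaussian errors. Other nondegenerate Gaussian errors reduce to this case by rescaling. The matrices $A_i$ may be singular, so that only part of the state is seen, and they may be large, so that it is seen accurately.

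By (13), the vector $(y_i-A_i\bar x(j_i))_i$ has the form (10), with $\|H\|^2\le T\sum_i\|A_i\|^2$. Theorem 3 therefore samples the smoothing distribution, with mean error $\varepsilon$, provided that

$$
\Lambda T\le\frac c{\sqrt{\log(2\nu/\varepsilon)}},\qquad \nu=Nd\Big(1+T\sum_i\|A_i\|^2\Big).
$$

The cost is polynomial in $\nu$ and $\log(1/\varepsilon)$. Here $T$ is the length of the whole window.

### 3.3. Longer intervals

The case $N=2$ of the bridge problem is to draw one time slice given its two neighbors, which is the elementary refinement step in [17]. Even this becomes intractable when $\Lambda T$ is a large constant, subject to the following cryptographic assumption. Goldreich's construction [9] is the usual candidate for it.

**Assumption.** For some constant $\kappa$ there are maps $F:\{\pm1\}^q\to\{\pm1\}^{2q}$, one for each $q$, with the following properties. Each output depends on at most $\kappa$ inputs, and each input affects at most $\kappa$ outputs. No randomized polynomial time algorithm, given a description of $F$, distinguishes the image of a uniform string from a uniform string with advantage $1/2$ for all large $q$.

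**Proposition 5.** *Under this assumption there is a constant $\Lambda_0$ such that no polynomial time algorithm samples the bridges of (1), with mean total variation error at most $1/4$, for all $d$ and all efficiently computable drifts with $N=2$ and $\Lambda T\le\Lambda_0$.*

*Proof.* Let $d=2q$ and $b=1000(\kappa+1)$. Let $I_j$ be the set of inputs of $F_j$, and let $\operatorname{sgn}x$ denote the signs of the first $q$ coordinates of $x$. Define

$$
w_j(x)=b\min\Big\{1,\ b\min_{i\in I_j}|x_i|\Big\},\qquad G_j(x)=F_j(\operatorname{sgn}x)\,w_j(x).
$$

The map $G$ is continuous across the coordinate hyperplanes and is $b^2\sqrt\kappa$-Lipschitz. Take $\triangle=1$, $z^-=0$, $f_0=0$ and $f_1(x)=G(x)-x$. Then $\Lambda T\le\Lambda_0:=2+2b^2\sqrt\kappa$ and

$$
x(1)=W_1,\qquad x(2)=G(W_1)+W_2 .
$$

The sign of the $j$th coordinate of $x(2)$ differs from $F_j(\operatorname{sgn}x(1))$ with probability at most $(\kappa+1)/b=10^{-3}$. So the fraction of such coordinates exceeds $1/40$ with probability at most $0.04$.

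Given a string $u\in\{\pm1\}^{2q}$, draw fresh $W_1,W_2$ and put $y_j=u_jw_j(W_1)+W_{2,j}$. Run the supposed sampler with end point $y$ to obtain a midpoint $x'$. Accept if $F(\operatorname{sgn}x')$ and $u$ differ in at most a fraction $1/20$ of their coordinates.

Suppose that $u$ is the image of a uniform string. The signs of a Gaussian vector are independent of its magnitudes, so $y$ has exactly the law of $x(2)$. Comparing both $u$ and $F(\operatorname{sgn}x')$ with the signs of $y$ shows that the test accepts with probability at least $1-0.04-0.04-0.25=0.67$.

If $u$ is uniform, Hoeffding's inequality and a union bound over the image of $F$ bound the acceptance probability by $2^qe^{-0.81q}$. This tends to zero, contradicting the assumption. ∎

## 4. Conclusion

Bridges of a diffusion with additive noise and a general Lipschitz drift have been shown to be tractable, for typical end points, when $\Lambda T$ is at most of order $(\log d)^{-1/2}$ and the other parameters are polynomial in $d$. For the class of Euler schemes in Theorem 1, and under the assumption of Section 3.3, this range cannot be enlarged by more than the square root of a logarithm. The underlying reason is Proposition 1: if a renormalized Hamiltonian stays convex at typical points while the data arrive, the conditional law cannot break into separate wells.

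The constants and exponents obtained here are far from practical, and the algorithm analyzed visits its levels in sequence rather than by the swap moves of [17]. Rare end points and state dependent noise are not covered. It remains open whether the logarithmic factor can be removed.
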